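\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\em #1:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}\def\bC{\mathbb C}\def\bZ{\mathbb Z}\def\bT{\mathbb T}\def\bP{\mathbb P}
\def\cH{\mathcal H}\def\cW{\mathcal W}\def\cC{\mathcal C}\def\cF{\mathcal F}
\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\ran{{\rm ran}\,}
\def\oL{\overline L}\def\oM{\overline M}

\begin{document}

\title{\bf Local Multi-scale Refinement of Matrix-valued Reproducing Kernels and Constant Rank over $\bC$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which translation invariant matrix-valued kernels on $\bR^d$ admit a multi-scale decomposition by compactly supported wavelets with compactly supported duals. Such a decomposition exists if and only if the relations that the kernel imposes on the tasks form a homogeneous system of differential equations whose symbol has constant rank at all nonzero \emph{complex} frequencies. The wavelets then satisfy the equations exactly and can have any finite smoothness. For kernels of Sobolev type they rebuild the reproducing kernel Hilbert space, up to an equivalent norm, by a chain of local refinements. This extends Lemari\'e-Rieusset's divergence-free wavelets to every constraint for which an analogue can exist. We also show that compactly supported orthonormal wavelets exist only for pointwise constraints. Examples include stress fields, transverse traceless tensors, and all homogeneous constraints in the plane.
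\end{abstract}

\noindent{\bf Keywords}: vector-valued reproducing kernel Hilbert spaces, refinement, multi-scale decomposition, compactly supported wavelets, differential constraints, constant rank, commuting projections.

\section{Introduction}

In multi-task learning, known relations among the tasks are built into a matrix-valued kernel. Often they are differential equations: a velocity has no divergence, a force is a gradient, a stress is in equilibrium. Kernels whose reproducing kernel Hilbert space (RKHS) consists of solutions of such equations are widely used \cite{NW,LH}.

Xu, Zhang and Zhang \cite{XZZ} call a kernel $G$ a refinement of $K$, written $\cH_K\preceq\cH_G$, if $\cH_K$ is isometrically contained in $\cH_G$. They characterize this relation for translation invariant kernels, Hessian kernels and other classes. Their stated mathematical aim is a multi-scale decomposition of vector-valued RKHS, for which they point to the scalar theory \cite{XZ}. One decomposition is always available, namely sharp truncation in frequency, but each of its steps is global in space. The practical value of multi-scale analysis comes from locality. One wants to add detail where the data are underfitted, to read each coefficient from nearby values, and to keep the relations among the tasks while doing so. This paper decides when that is possible.

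The closest earlier work concerns divergence and curl. Lemari\'e-Rieusset \cite{L92} constructed compactly supported divergence-free wavelets with compactly supported duals, and showed that they cannot be orthonormal \cite{L94}. Battle and Federbush \cite{BF} found orthonormal ones with exponential decay. Curl-free bases and bases on cubes are developed in \cite{Urban,DP,Stevenson}. In finite element theory, local commuting projections are known for the de Rham complex \cite{FW}, and tensor product discretizations are known for several complexes derived from it \cite{AH,BHKS}. These constructions use the particular form of the operators. We know of no earlier existence theorem or criterion for a general constraint.

We prove that the deciding condition is constant rank of the symbol on $\bC^d\setminus\{0\}$. This condition is familiar from representation formulas and Poincar\'e-type lemmas \cite{Smith,GS}. It is not implied by the usual constant rank condition on $\bR^d\setminus\{0\}$: there are constraints with orthonormal wavelet bases in the Schwartz class that admit no local decomposition. Along the way we construct nested local commuting projections, of any finite smoothness, for every homogeneous complex of differential operators that is exact at nonzero complex frequencies.

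Several ideas in the proofs have earlier sources. Splitting a finitely generated part off a complex by means of a parametrix is in the spirit of \cite{MF}. Adding functions of small support to obtain exact duality relations recalls \cite{DGH}. The Quillen--Suslin theorem was applied to wavelets in \cite{JM}. Lemma \ref{coarse} is a version of a theorem of Lemari\'e-Rieusset \cite{Lpere}, and orthogonalization from fine to coarse scales appears in \cite{BF,Owhadi}.

Section 2 states the results. Section 3 constructs a commuting projection at one scale, and Section 4 makes the scales nested and proves existence. Section 5 proves necessity and treats orthogonality. Examples are given in Section 6, and Section 7 concludes.

\section{Multi-scale Refinement}

A \emph{field} is a vector-valued function on $\bR^d$. We write $(\cdot,\cdot)$ for the $L^2$ inner product, $\hat f$ for the unitary Fourier transform, and $D=(D_1,\dots,D_d)=-i\nabla$. We consider nonzero kernels
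\begin{equation}\label{kernel}
K(x,y)=(2\pi)^{-d}\int_{\bR^d}e^{i(y-x)\cdot t}\varphi(t)\,dt,
\end{equation}
where $\varphi$ is an integrable function with values in the positive semi-definite $n\times n$ matrices. Let $p(t)$ be the orthogonal projection onto $\ran\varphi(t)$, and put
$$
\cW_K:=\{f\in L^2(\bR^d,\bC^n):\hat f(t)\in\ran\varphi(t)\mbox{ a.e.}\}.
$$
This is the feature space of $K$: by \cite[Lemma 3.2]{XZZ}, $\sqrt\varphi(D)$ is unitary from $\cW_K$ onto $\cH_K$. It is also the $L^2$ closure of $\cH_K\cap L^2$. Thus it records the relations among the tasks and ignores smoothness.

Given an integer $\lambda\ge2$, write $\psi_{j,k}(x):=\lambda^{jd/2}\psi(\lambda^jx-k)$ for $j\in\bZ$, $k\in\bZ^d$. A \emph{local multi-scale basis} of a closed subspace $\cW\subseteq L^2(\bR^d,\bC^n)$ is given by finitely many continuous compactly supported fields $\psi^l,\tilde\psi^l$ such that $\{\psi^l_{j,k}\}$ is a Riesz basis of $\cW$, and $\{\tilde\psi^l_{j,k}\}$ is a Bessel sequence in $L^2$ biorthogonal to it. As in \cite{L92}, the duals need not belong to $\cW$. A polynomial matrix has \emph{homogeneous rows} if the entries of each row are homogeneous of a common degree.

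\begin{theorem}\label{main}
For a kernel (\ref{kernel}), the following are equivalent.
\begin{description}
\item[(1)] $\cW_K$ has a local multi-scale basis.
\item[(2)] There is a polynomial matrix $A$ with homogeneous rows such that $\ran\varphi(t)=\ker A(t)$ for almost every $t\in\bR^d$, and the rank of $A(\zeta)$ is constant on $\bC^d\setminus\{0\}$.
\end{description}
If (2) holds, then for every $r\in\mathbb N$ and every sufficiently large integer $\lambda$ the fields $\psi^l,\tilde\psi^l$ can be chosen of class $C^r$ and orthogonal to all polynomial fields of degree at most $r$. Moreover, the basis can be completed by finitely many generators to a local multi-scale basis of $L^2(\bR^d,\bC^n)$.
\end{theorem}

No regularity of $\varphi$ is assumed. That $\cW_K$ is defined by differential equations at all is part of the conclusion.

We say that $K$ is of \emph{Sobolev type} if there are a positive measurable function $w$ and constants $C,\kappa>0$ such that
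$$
C^{-1}w(|t|)p(t)\le\varphi(t)\le Cw(|t|)p(t),\qquad w(a)\le C\max(a/b,b/a)^{2\kappa}w(b)\quad(a,b>0).
$$

\begin{theorem}\label{chain}
Let $K$ be of Sobolev type and satisfy (2), and take the basis of Theorem \ref{main} with $r>d+\kappa$. Then $\{w(\lambda^j)^{1/2}\psi^l_{j,k}\}$ is a Riesz basis of $\cH_K$. The kernels
$$
K_J(x,y):=\sum_{j<J}w(\lambda^j)\sum_{k,l}\psi^l_{j,k}(y)\psi^l_{j,k}(x)^*,\qquad J\in\bZ\cup\{\infty\},
$$
satisfy $\cH_{K_J}\preceq\cH_{K_{J+1}}\preceq\cH_{K_\infty}$, and $\cH_{K_\infty}=\cH_K$ with equivalent norms. The increment $(K_{J+1}-K_J)(x,y)$ has a bounded number of nonzero terms and vanishes for $|x-y|>C'\lambda^{-J}$, with $C'$ independent of $J$.
\end{theorem}

The last result describes the price of orthogonality.

\begin{theorem}\label{orth}
If $\cW_K$ has a local multi-scale basis whose duals lie in $\cW_K$, in particular an orthonormal one, then $\ran\varphi(t)$ is almost everywhere a fixed subspace of $\bC^n$. On the other hand, whenever (2) holds, $\cW_K$ has an orthonormal basis $\{\theta^l_{j,k}\}$ with finitely many generators such that $e^{\varepsilon|x|}\theta^l\in L^2$ for some $\varepsilon>0$.
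\end{theorem}

Let $\cR:=\bC[\zeta_1,\dots,\zeta_d]$, acting on functions through $D$. Let $\cS:=\bC[z_1^{\pm1},\dots,z_d^{\pm1}]$, acting through integer translations. We use three classical theorems.
\begin{description}
\item[(H)] A finitely generated graded $\cR$-module has a finite resolution by finitely generated graded free modules (Hilbert; see \cite{Eisenbud}).
\item[(S)] Finitely generated projective $\cS$-modules are free (Quillen, Suslin, Swan; see \cite{Swan}).
\item[(M)] The compactly supported distributions on $\bR^d$ form a flat $\cR$-module \cite{Malgrange}. That is, if $\cR^a\xrightarrow{B}\cR^b\xrightarrow{A}\cR^c$ is exact, each compactly supported solution of $A(D)f=0$ equals $B(D)u$ for a compactly supported distribution $u$.
\end{description}

\section{Commuting Projections}

\subsection{Admissible complexes}

An \emph{admissible complex} is a sequence of polynomial matrices $\partial^0,\dots,\partial^{\ell-1}$ with two properties. First,
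$$
0\longrightarrow\bC^{n_0}\xrightarrow{\partial^0(\zeta)}\bC^{n_1}\longrightarrow\cdots\xrightarrow{\partial^{\ell-1}(\zeta)}\bC^{n_\ell}\longrightarrow0
$$
is exact for all $\zeta\in\bC^d\setminus\{0\}$. Second, each coordinate $a$ of each term carries an integer weight $m_a$, and the $(b,a)$ entry of $\partial^i$ is homogeneous of degree $m_b-m_a$. We normalize the weights so that $-\omega\le m_a\le0$ for an integer $\omega$.

Let $\cC^i:=C_c^\infty(\bR^d,\bC^{n_i})$, and let $\partial$ be the operator on $\bigoplus_i\cC^i$ given by the $\partial^i(D)$. If some $\partial^i$ is zero, the complex splits into two admissible complexes that can be treated separately. We therefore assume $\partial^i\ne0$ for $0\le i<\ell$.

\begin{lemma}\label{complex}
A matrix $A$ as in Theorem \ref{main}(2) is a differential of an admissible complex, with equal weights on its domain. For every admissible complex there are $m\in\mathbb N$ and polynomial matrices $h_1,\dots,h_d$, lowering the index $i$ by one, such that
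\begin{equation}\label{null}
\zeta_\mu^mI=\partial(\zeta)h_\mu(\zeta)+h_\mu(\zeta)\partial(\zeta),\qquad 1\le\mu\le d.
\end{equation}
\end{lemma}
\begin{proof}
By (H), extend $A$ to the left to a finite graded free resolution of its cokernel. Since the rank is constant, the cokernel is locally free at each $\zeta\ne0$. The resolution therefore splits locally and stays exact when evaluated at $\zeta$. Do the same for $A^T$ and transpose. Joining the two sequences along $A$ gives the complex.

Now consider an admissible complex over the ring $\cR[\zeta_\mu^{-1}]$. The last differential is onto at every maximal ideal, so it is onto and splits. Its kernel is projective and commutes with evaluation, so the argument can be repeated from right to left. Hence $I=\partial h+h\partial$ for some $h$ over this ring. Clearing denominators gives (\ref{null}).
\end{proof}

\subsection{Local operators}

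An operator $T$ has \emph{reach} at most $\rho$ if the support of $Tu$ always lies within distance $\rho$ of that of $u$. A continuous linear operator between spaces of test fields is \emph{local} if it has finite reach, commutes with integer translations, and has a formal adjoint with the same properties. Local operators act on all smooth fields.

Finite lists of test fields $\phi_a$ and $\tilde\phi_a$, called \emph{generators}, define synthesis and analysis maps
$$
\iota c:=\sum_{a,k}c_{a,k}\phi_a(\cdot-k),\qquad \pi u:=\big((u,\tilde\phi_a(\cdot-k))\big)_{a,k},\qquad k\in\bZ^d.
$$
We identify finitely supported sequences $c$ with elements of a free $\cS$-module, so that $\pi\iota$ is a matrix over $\cS$. An operator $\iota\pi$ is said to be of \emph{finite type}. These operators form a two-sided ideal $\cF$ among the local operators, closed under adjoints.

A \emph{chain map} preserves the index $i$ and commutes with $\partial$. It is \emph{null-homotopic} if it equals $\partial h+h\partial$ with $h$ local. Null-homotopic maps form a two-sided ideal among the local chain maps.

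A space of fields is \emph{locally finite-dimensional} if its restriction to every bounded open set has finite dimension. Fix $r\in\mathbb N$, and let $\cP$ denote the polynomial fields of degree at most $r+\omega$. We call $T$ \emph{accurate} if $T$ and $T^*$ fix every element of $\cP$.

\begin{lemma}\label{unit}
Let $X$ be a locally finite-dimensional space of smooth fields, invariant under integer translations. There is a self-adjoint $U\in\cF$ that fixes every element of $X$.
\end{lemma}
\begin{proof}
Take a real test function $\chi$ with $\sum_k\chi(\cdot-k)^2=1$. Let $U_0$ be the orthogonal projection onto the finite-dimensional space $\chi X$. Then $\chi U_0\chi u=\chi^2u$ for $u\in X$. Let $U$ be the sum of the integer translates of $\chi U_0\chi$.
\end{proof}

The next lemma supplies auxiliary generators supported in $I_0:=[\frac14,\frac34]^d$.

\begin{lemma}\label{bubble}
Let $0\le i<\ell$ and $N,c\in\mathbb N$. There are finite-dimensional Hilbert spaces $X\subset\cC^i$ and $Y\subset\cC^{i+1}$ of fields supported in $I_0$ with the following property. Let $\beta$ be a sesquilinear form on $X\times Y$ within norm distance $\frac12$ of $(u,v)\mapsto(\partial u,v)$, and let $X'\subseteq X$, $Y'\subseteq Y$ have codimension at most $c$. Then there are $b_1,\dots,b_N\in X'$ and $\tilde b_1,\dots,\tilde b_N\in Y'$, of norm at most $2$, with $\beta(b_a,\tilde b_{a'})=\delta_{aa'}$.
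\end{lemma}
\begin{proof}
Since $\partial^i\ne0$, it is nonzero on the test fields of every ball. So there is a space $X$ of dimension $N+2c$ on which it is injective. Give $Y:=\partial X$ the $L^2$ norm, and give $X$ the norm that makes $\partial$ unitary. Then $\beta(u,v)=(Tu,v)$ with $T:X\to Y$ and $\|T^{-1}\|\le2$. The space $TX'\cap Y'$ has dimension at least $N$. Choose orthonormal $\tilde b_a$ in it and put $b_a:=T^{-1}\tilde b_a$.
\end{proof}

We write $\iota_b,\pi_b$ for the synthesis and analysis maps of such generators. If $T$ is local with reach less than $\frac14$, different integer translates do not interact. Then $\pi_bT\iota_b$ is the constant matrix with entries $(Tb_a,\tilde b_{a'})$.

Exactness at complex frequencies enters through the following parametrix.

\begin{lemma}\label{parametrix}
There is a local operator $h$ with $I-\partial h-h\partial\in\cF$.
\end{lemma}
\begin{proof}
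First work with scalar functions of one variable. By Lemma \ref{unit}, choose a self-adjoint $U$ of finite type that fixes polynomials of degree less than $m$. For a test function $f$, the function $(I-U)f$ has $m$ vanishing moments. It therefore equals $D^mGf$ for a unique test function $Gf$, obtained by integrating $m$ times from $-\infty$. The support of $Gf$ lies in the convex hull of that of $(I-U)f$, so a partition of unity shows that $G$ has finite reach. Its adjoint is a constant multiple of $m$-fold integration from $+\infty$ followed by $I-U$. Thus $G$ is local.

Modulo operators of finite type, $D^mG=I$, and taking adjoints gives $G^*D^m=I$. So $G$ is the two-sided inverse of $D^m$ in the quotient ring, and hence commutes with $D$ there.

Let $G_\mu$ be $G$ acting in the variable $x_\mu$. By (\ref{null}), the chain map
$$
T_\mu:=I-\partial\,h_\mu(D)G_\mu-h_\mu(D)G_\mu\partial=(I-D_\mu^mG_\mu)+h_\mu(D)(\partial G_\mu-G_\mu\partial)
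$$
has entries that are finite sums of tensor products of one-variable local operators, with the $\mu$-th factor of finite type. In the product $T_1\cdots T_d$ all $d$ factors are then of finite type, so the product lies in $\cF$. Each $I-T_\mu$ is null-homotopic, and hence so is $I-T_1\cdots T_d$.
\end{proof}

\subsection{A projection at one scale}

\begin{prop}\label{onescale}
There is a local operator $g$, annihilating $\cP$, such that $\Pi:=I-\partial g-g\partial$ is an accurate idempotent of finite type.
\end{prop}
\begin{proof}
Starting with $g^{-1}=0$, we construct local maps $g^i:\cC^{i+1}\to\cC^i$ such that
\begin{itemize}
\item $g^i$ and its adjoint annihilate $\cP$, and $g^i\partial g^i=g^i$;
\item $\Pi^i:=I-\partial g^{i-1}-g^i\partial$ is an accurate idempotent of finite type on $\cC^i$.
\end{itemize}
Suppose this has been done up to $i-1$. Then $J:=I-\partial g^{i-1}$ is an accurate idempotent on $\cC^i$. It satisfies $\partial J=\partial$ and $J\partial=\partial\Pi^{i-1}\in\cF$, the latter map being zero when $i=0$. Lemma \ref{parametrix} therefore gives $J-Jh\partial\in\cF$. If $i=\ell$, this says $J\in\cF$, and we finish with $g^\ell=0$.

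Let $i<\ell$. Choose $U\in\cF$ on $\cC^{i+1}$ fixing $\cP$, and put
$$
g':=Jh(I-U),\qquad T:=J-g'\partial .
$$
Then $T\in\cF$ and $JT=T$. By Lemma \ref{unit}, choose a self-adjoint $U'\in\cF$ fixing $\cP$ and the range of $T$. The operator $JU'J$ is accurate and fixes the range of $T$. Write it as $\iota\pi$ with $J\iota=\iota$ and $\pi J=\pi$.

We now turn $\iota\pi$ into an idempotent. By Lemma \ref{bubble} there are maps $\iota_b,\pi_b$ on the same sequence space with
$$
\pi_b\partial\iota_b=I,\qquad\pi\iota_b=0,\qquad\pi_b\partial\iota=0,
$$
because the last two equations are finitely many linear conditions on fields supported in $I_0$. Set
$$
e:=I-\pi\iota,\qquad\iota':=\iota+J\iota_be,\qquad\pi':=(I+e)\pi+e\pi_b\partial .
$$
Then $\pi'\iota'=(I+e)(I-e)+e^2=I$. So $E:=\iota'\pi'$ is an idempotent of finite type, and $JE=EJ=E$.

If $\iota\pi u=u$, then $e\pi u=0$ and $\pi_b\partial u=0$, whence $Eu=u$. If a functional $v$ satisfies $v\iota\pi=v$, then $v\iota e=0$ and $vJ\iota_b=0$, whence $vE=v$. Thus $E$ is accurate and $ET=T$.

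Define $g^i:=(J-E)g'$. Then $g^i\partial=(J-E)(J-T)=J-E$. This gives $g^i\partial g^i=g^i$ and $\Pi^i=E$. Finally, $g'$ and $(J-E)^*$ annihilate $\cP$, so $g^i$ and its adjoint do too.
\end{proof}

\section{Existence}

The dilation $(\sigma u)_a(x):=\lambda^{m_a}u_a(\lambda x)$ commutes with $\partial$ and preserves $\cP$. In this section an integer subscript on an operator denotes its dilate, $T_j:=\sigma^jT\sigma^{-j}$. Let $\cC_r$ be the complex of compactly supported fields with $u_a\in C^{r-m_a}$. We also allow operators of finite type whose generators are only $C^r$ and compactly supported, and say so when we do.

\begin{theorem}\label{nested}
Let an admissible complex and $r\in\mathbb N$ be given. For every sufficiently large integer $\lambda$ there are operators $P$ and $\gamma$ on $\cC_r$, of finite type with $C^r$ generators, such that $P$ is an accurate chain map and
$$
P_jP_{j'}=P_{\min(j,j')}\quad(j,j'\in\bZ),\qquad P_1-P=\partial\gamma+\gamma\partial .
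$$
\end{theorem}

\subsection{Nesting the scales}

Fix $\Pi$ and $g$ from Proposition \ref{onescale}. They do not depend on $\lambda$. For integers $s\ge0$ define
$$
|u|_s:=\max_a\max_{|\alpha|=s-m_a}\|D^\alpha u_a\|_\infty .
$$
Then $|\sigma u|_s=\lambda^s|u|_s$. On fields supported in a fixed ball, $|u|_r$ is equivalent to the norm of $\bigoplus_aC^{r-m_a}$.

Call a family of operators in $\cF$ \emph{uniform} if their generators are bounded in number and lie in a bounded subset of $C_c^\infty$. Sums, products and compositions with $\partial$ preserve uniformity. If $T$ belongs to a uniform family and fixes $\cP$, then
\begin{equation}\label{jackson}
|T_ju-u|_r\le C_0\lambda^{-j}|u|_{r+1},\qquad|T_ju|_{r+1}\le C_0|u|_{r+1},
\end{equation}
where $C_0$ depends only on the family. For $j=0$, estimate at a point $x$ after subtracting from each $u_a$ its Taylor polynomial of degree $r-m_a$ at $x$. The other cases follow by scaling.

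The same subtraction applies to $g$, which annihilates $\cP$. By continuity, periodicity and finite reach, it gives $|gu|_r\le C\sum_{s=r+1}^{s_0}|u|_s$ for some $s_0$. Hence
\begin{equation}\label{gsmall}
|g_1u|_r\le C\lambda^{-1}\sum_{s=r+1}^{s_0}|u|_s .
\end{equation}
The operator $(\sigma^*)^{-1}$ is a constant multiple of the dilation with weights $-\omega-m_a$. So (\ref{jackson}) also holds for $(T_j)^*$, in the seminorms of those weights, when $T^*$ fixes $\cP$.

\begin{lemma}\label{masks}
For all large $\lambda$ there are chain maps $L,M\in\cF$, uniform in $\lambda$, such that $L$ and $M^*$ fix $\cP$, the map $I-LM$ is null-homotopic, and
\begin{equation}\label{twoscale}
L\Pi=L,\qquad\Pi M=M,\qquad M\Pi_1L=\Pi .
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta:=\Pi g_1\Pi$ and
$$
e:=\Pi-\Pi\Pi_1\Pi=\partial\eta+\eta\partial .
$$
By (\ref{gsmall}), the matrix coefficients of $g_1$ between translates of the generators of $\Pi$ are bounded, and they vanish for distant translates. So $\eta$ and $e$ are uniform. Both $e$ and $e^*$ annihilate $\cP$. For $0\le i<\ell$ write the component $\cC^{i+1}\to\cC^i$ of $\eta$ as $\iota^i\pi^i$, with uniformly bounded generators whose number does not depend on $\lambda$.

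On the same sequence spaces we choose synthesis maps $\iota_b^i$ into $\cC^i$ and analysis maps $\pi_b^i$ on $\cC^{i+1}$ such that
\begin{equation}\label{conditions}
\pi_b^i\Pi_1\partial\iota_b^i=I,\qquad\pi_b^i\Pi_1\iota_b^{i+1}=0,\qquad\Pi\Pi_1\iota_b^i=0,\qquad\pi_b^i\Pi_1\Pi=0,
\end{equation}
where $\iota_b^\ell=0$. We do this for $i=\ell-1,\dots,0$ in turn. For large $\lambda$ the reach of $\Pi_1$ is less than $\frac14$. The last three equations then impose on each new generator a number of linear conditions that is bounded independently of $\lambda$. By (\ref{jackson}), the form $(\Pi_1\partial u,v)$ tends to $(\partial u,v)$ on fixed finite-dimensional spaces. So Lemma \ref{bubble} gives a solution with uniformly bounded generators.

Omit the superscripts and define uniform chain maps
$$
B:=\partial\iota_b\pi+\iota_b\pi\partial,\qquad\tilde B:=\partial\iota\pi_b+\iota\pi_b\partial .
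$$
Using (\ref{conditions}), $\partial^2=0$, and the fact that $\Pi$ and $\Pi_1$ commute with $\partial$, we get
$$
\tilde B\Pi_1B=\partial\iota\pi+\iota\pi\partial=e,\qquad\Pi\Pi_1B=0,\qquad\tilde B\Pi_1\Pi=0 .
$$
Now set
$$
L:=\Pi+Be,\qquad M:=\Pi+e+e^2+e\tilde B .
$$
Since $e=\Pi e\Pi$, the first two identities in (\ref{twoscale}) hold, and
$$
M\Pi_1L=(\Pi+e+e^2)(\Pi-e)+e^3=\Pi .
$$
The maps $L$ and $M^*$ fix $\cP$ because $e$ and $e^*$ annihilate it. Finally, $e$ and $I-\Pi$ are null-homotopic, and hence so are $I-L$, $I-M$ and $I-LM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nested}]
By uniformity, one constant $C_0$ in (\ref{jackson}) serves for $\Pi$, $L$ and $M^*$ for all large $\lambda$. Take $\lambda>C_0$. For a test field $u$ put $u_N:=L_N\cdots L_1L_0u$. The supports of the $u_N$ stay in a fixed ball, and
$$
|u_N|_{r+1}\le C_0^{N+1}|u|_{r+1},\qquad
|u_{N+1}-u_N|_r+|\Pi_{N+1}u_N-u_N|_r\le2C_0(C_0/\lambda)^{N+1}|u|_{r+1}.
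$$
So $u_N$ and $\Pi_{N+1}u_N$ converge in $\cC_r$ to a common limit $\oL u$. In the same way $(M_0M_1\cdots M_N)^*v$ converges in $C^r$ for each test field $v$. We denote this limit by $\oM^{\,*}v$.

By (\ref{twoscale}), $M_0\cdots M_N\Pi_{N+1}L_N\cdots L_0=\Pi$ for every $N$. Passing to the limit, we obtain
\begin{equation}\label{limits}
\oM\,\oL=\Pi,\qquad\oL=\oL\Pi=\oL_1L,\qquad\oM=\Pi\oM=M\oM_1 .
\end{equation}
In particular $\oL$ and $\oM$ are of finite type with $C^r$ generators. The map $\oM$ takes $\cC_r$ to test fields, and $\oL$ takes test fields to $\cC_r$. Both commute with $\partial$: on test fields this follows by taking limits, and it extends to $\cC_r$ by mollification. Also $\oL$ and $\oM^{\,*}$ fix $\cP$.

Put $P:=\oL\,\oM$. From (\ref{limits}) and its dilates, $P^2=P$ and
$$
P_1P=\oL_1\oM_1\oL_1L\oM=P,\qquad PP_1=\oL M\oM_1\oL_1\oM_1=P .
$$
These give the formula for $P_jP_{j'}$. Since $P\oL=\oL$ and $\oM P=\oM$, the map $P$ is accurate. Finally,
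$$
P_1-P=\oL_1(I-LM)\oM_1 .
$$
Write $I-LM=\partial\gamma'+\gamma'\partial$ with $\gamma'$ local, and take $\gamma:=\oL_1\gamma'\oM_1$.
\end{proof}

\subsection{The basis and the chain of refinements}

We recall a standard estimate.

\begin{lemma}\label{bessel}
If $|\widehat{\theta^{(j)}}(t)|\le C\min(|t|,|t|^{-1})^s$ for all $j\in\bZ$, where $s>d$, then $\{\theta^{(j)}_{j,k}\}$ is a Bessel sequence in $L^2$.
\end{lemma}
\begin{proof}
Periodization, Parseval's identity and the Cauchy--Schwarz inequality give
$$
\sum_k|(f,\theta^{(j)}_{j,k})|^2\le(2\pi)^d\Big(\sup_t\sum_k|\widehat{\theta^{(j)}}(t+2\pi k)|\Big)\int|\hat f(t)|^2\,|\widehat{\theta^{(j)}}(\lambda^{-j}t)|\,dt .
$$
Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (2) implies (1)]
We may assume $r>d$. Embed $A$ in an admissible complex by Lemma \ref{complex}, and apply Theorem \ref{nested}. Put $Q:=P_1-P$ and replace $\gamma$ by $Q\gamma Q$. Then $Q$ is idempotent, $Q_jQ_{j'}=0$ for $j\ne j'$, and still $Q=\partial\gamma+\gamma\partial$. We now work in the domain of $A$. The weights are equal there, so $Q_j$ is the ordinary dilate of $Q$.

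Let $W$ be the range of $Q$ on $\cC_r$, and write $Q=\iota\pi$. The maps $\pi|_W$ and $Q\iota$ exhibit $W$ as a retract of a finitely generated free $\cS$-module, so $W$ is projective. We have $(\partial\gamma)^2=\partial(Q-\partial\gamma)\gamma=\partial\gamma$. Hence $\partial\gamma$ and $\gamma\partial$ are complementary idempotents on $W$, and by (S) their ranges are free. Choose a basis $\psi^1,\dots,\psi^N$ of the first range and a basis $\psi^{N+1},\dots,\psi^{N'}$ of the second. Then $A(D)\psi^l=0$ for $l\le N$.

The coordinates of $Qf=Q\iota\pi f$ in this basis are obtained from $\pi f$ by a matrix over $\cS$. So there are compactly supported $C^r$ fields $\tilde\psi^l$ with
$$
Qf=\sum_{l\le N'}\sum_k(f,\tilde\psi^l_{0,k})\psi^l_{0,k}.
$$
Uniqueness of coordinates gives biorthogonality at level $0$, and also $Q^*\tilde\psi^l=\tilde\psi^l$. The relation $Q_jQ_{j'}=0$ gives biorthogonality between levels. Since $Q$ and $Q^*$ annihilate $\cP$, all $\psi^l,\tilde\psi^l$ have the stated vanishing moments. Their Fourier transforms are therefore $O(\min(|t|,|t|^{-1})^r)$, and both systems are Bessel by Lemma \ref{bessel}.

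The $P_j$ are uniformly bounded on $L^2$. For a test field $f$, we have $P_jf\to f$ as $j\to\infty$ because $P$ fixes constants, and $\|P_jf\|_2\le C\lambda^{jd/2}\|f\|_1\to0$ as $j\to-\infty$. Hence $f=\sum_jQ_jf$ for all $f\in L^2$. So the $N'$ generators give a local multi-scale basis of $L^2(\bR^d,\bC^n)$.

For $l>N$ we have
$$
(f,\tilde\psi^l_{0,k})=(\gamma A(D)f,\tilde\psi^l_{0,k})
$$
for test fields $f$, and hence for all smooth fields by finite reach. By mollification, these coefficients vanish on $\cW_K=\{f\in L^2:A(D)f=0\}$. This space is dilation invariant, so they vanish at every level. Thus the first $N$ generators give a Riesz basis of $\cW_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chain}]
The map $f\mapsto w(|D|)^{-1/2}f$ is an isomorphism from $\cH_K$ onto $\cW_K$. The systems
$$
w(\lambda^j)^{1/2}w(|D|)^{-1/2}\psi^l_{j,k},\qquad w(\lambda^j)^{-1/2}w(|D|)^{1/2}\tilde\psi^l_{j,k}
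$$
are biorthogonal, and they satisfy Lemma \ref{bessel} with $s=r-\kappa$. So $\{w(\lambda^j)^{1/2}\psi^l_{j,k}\}$ is a Riesz sequence in $\cH_K$.

The fields in $\cW_K$ whose Fourier transforms have compact support away from $0$ are dense in $\cH_K$. By the two Bessel bounds, the $L^2$ expansion of such a field also converges in $\cH_K$. The limit is the same, since both modes of convergence imply local $L^2$ convergence of Fourier transforms away from $0$. The sequence is therefore complete.

Give $\cH_K$ the equivalent norm that makes this basis orthonormal. Its kernel is then $K_\infty$, and $K_J$ is the kernel of the closed span of the levels $j<J$. The remaining assertions follow from compact support.
\end{proof}

\section{Necessity}

Assume now that $\cW_K$ has a local multi-scale basis.

\begin{lemma}\label{algebraic}
There is a polynomial matrix $A$ with homogeneous rows such that $\ran\varphi(t)=\ker A(t)$ almost everywhere, and such that every polynomial row annihilating $\{b\in\cR^n:Ab=0\}$ is an $\cR$-linear combination of the rows of $A$.
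\end{lemma}
\begin{proof}
By completeness of the basis, the vectors $\widehat{\psi^l}(\lambda^jt)$ span $\ran\varphi(t)$ for almost every $t$. Expand the entire function $\widehat{\psi^l}$ into homogeneous polynomials $b^l_m$. By the identity theorem, a linear functional annihilates $\widehat{\psi^l}(\lambda^jt)$ for all $j$ exactly when it annihilates $b^l_m(t)$ for all $m$. So the $b^l_m(t)$ have the same span.

Let the rows of $A$ be homogeneous generators of the graded module of rows that annihilate all $b^l_m$. Linear algebra over the field of rational functions shows that the $b^l_m(t)$ span $\ker A(t)$ outside a proper algebraic set. The last assertion holds because $Ab^l_m=0$.
\end{proof}

Define the fine-scale operator
$$
Ef:=\sum_{j\ge0}\sum_{k,l}(f,\tilde\psi^l_{j,k})\psi^l_{j,k}.
$$
It is bounded from $L^2$ to $\cW_K$, has finite reach, and commutes with integer translations. The space $V:=\cW_K\cap\ker E=(I-E)\cW_K$ is the closed span of the levels $j<0$, and is invariant under integer translations.

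We use the Zak transform $Zf(z):=\sum_kz^kf(\cdot+k)|_{[0,1)^d}$. It is unitary from $L^2$ onto $L^2(\bT^d,Y)$, where $Y:=L^2([0,1)^d,\bC^n)$. It identifies the compactly supported fields with $\cS\otimes Y$.

\begin{lemma}\label{coarse}
The space $V_c$ of compactly supported elements of $V$ is locally finite-dimensional.
\end{lemma}
\begin{proof}
The sum $\sum_{j<0}\sum_{k,l}|\psi^l_{j,k}(x)|^2$ is bounded in $x$. By the lower Riesz bound, point evaluations are uniformly bounded on $V$. So there is $C_1$ such that $\sum_\nu|e_\nu(x)|^2\le C_1$ for every orthonormal system $\{e_\nu\}$ in $V$.

Let $f_1,\dots,f_\rho\in V_c$ be linearly independent over $\cS$. Then the vectors $Zf_a(z)$ are linearly independent for almost every $z\in\bT^d$, because some minor is a nonzero Laurent polynomial. Gram--Schmidt at each $z$ produces $\rho$ elements of $V$ whose integer translates are orthonormal. Integrating the preceding bound over the unit cube gives $\rho\le C_1$.

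A maximal independent family is thus finite, and lies in $\cS\otimes Y_0$ for a finite-dimensional $Y_0\subset Y$. Every $f\in V_c$ has a multiple $sf$ in $\cS\otimes Y_0$ with $0\ne s\in\cS$. Since $\cS\otimes(Y/Y_0)$ is torsion-free, $f\in\cS\otimes Y_0$.
\end{proof}

Call a continuous linear map from test fields to distributions \emph{weakly local} if it has finite reach and commutes with integer translations. Call it \emph{locally finite} if, in addition, its range is locally finite-dimensional. Such a map extends to all smooth fields, and its range then remains locally finite-dimensional.

\begin{lemma}\label{lift}
Let $\cR^a\xrightarrow{B}\cR^b\xrightarrow{B'}\cR^c$ be exact, and let $T$ be weakly local with $B'(D)T=0$. Then $T=B(D)T'$ with $T'$ weakly local. If $T$ is locally finite, $T'$ can be chosen locally finite.
\end{lemma}
\begin{proof}
Take a test function $\chi$ whose integer translates sum to $1$. The Schwartz kernel of $T\chi$ is a compactly supported distribution in $(x,y)$ annihilated by $B'(D_x)$. The sequence stays exact when $d$ more variables are adjoined. So (M) on $\bR^{2d}$ gives $T\chi=B(D)T''$, where $T''$ has a compactly supported kernel. Let $T'$ be the sum of the integer translates of $T''$.

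If $T$ is locally finite, then $T\chi$ has finite rank. Applying (M) to a basis of its range gives a $T''$ of finite rank.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (1) implies (2)]
Take $A$ from Lemma \ref{algebraic}. By (H) there is a graded exact sequence
$$
0\longrightarrow\cR^{n_k}\xrightarrow{B_k}\cdots\xrightarrow{B_2}\cR^{n_1}\xrightarrow{B_1}\cR^n\xrightarrow{A}\cR^q .
$$
Put $B_{k+1}=0$, and write $B_i$ also for $B_i(D)$. We claim that
\begin{equation}\label{homotopy}
I=F_i+B_{i+1}H_i+H_{i-1}B_i,\qquad1\le i\le k,
\end{equation}
for weakly local maps $H_i$ and locally finite maps $F_i$.

Since $A(D)E=0$, Lemma \ref{lift} gives $E=B_1H_0$. The map $B_1(I-H_0B_1)=(I-E)B_1$ has its range in $V_c$, so it is locally finite by Lemma \ref{coarse}. Suppose inductively that $B_i(I-H_{i-1}B_i)$ is locally finite. By Lemma \ref{lift} it equals $B_iF_i$ with $F_i$ locally finite. Then $B_i$ annihilates $I-H_{i-1}B_i-F_i$, and a second use of the lemma gives (\ref{homotopy}). Multiplying (\ref{homotopy}) on the right by $B_{i+1}$ shows that $B_{i+1}(I-H_iB_{i+1})=F_iB_{i+1}$ is locally finite. This proves the claim.

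Let $c$ be a polynomial row with $cB_{i+1}=0$, and let $u$ be a polynomial field with $B_iu=0$. By (\ref{homotopy}),
$$
c(D)u=c(D)F_iu .
$$
As $u$ varies, the polynomials $c(D)u$ thus lie in a finite-dimensional space. So there is an $m$ such that $D_\mu^mc(D)u=0$ for all such $u$ and all $\mu$.

The pairing $(c',u)\mapsto(c'(D)u)(0)$ between polynomial rows and polynomial fields is perfect on the finite-dimensional graded pieces. The annihilator of the graded row module of $B_i$ is the space of polynomial solutions of $B_iu=0$. Taking annihilators again, we find that $\zeta_\mu^mc$ belongs to this row module.

It follows that the transposed sequence
$$
\cR^q\xrightarrow{A^T}\cR^n\xrightarrow{B_1^T}\cR^{n_1}\longrightarrow\cdots\longrightarrow\cR^{n_k}\longrightarrow0
$$
becomes exact at each $\cR^{n_i}$ when $\zeta_\mu$ is inverted. It is exact at $\cR^n$ by Lemma \ref{algebraic}. Over $\cR[\zeta_\mu^{-1}]$ it therefore splits, starting from the right, and the image of $A^T$ is a direct summand. Hence $A(\zeta)$ has its generic rank wherever $\zeta_\mu\ne0$. As $\mu$ is arbitrary, (2) holds.
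\end{proof}

\begin{proof}[Proof of Theorem \ref{orth}]
Suppose the duals lie in $\cW_K$, so that $E=Ep(D)$. By Lemma \ref{algebraic}, $p$ agrees almost everywhere with a rational matrix function. If $d=1$, it is constant by homogeneity. Let $d\ge2$, and write $p=p_0/q_0$, where $p_0$ is a polynomial matrix and no irreducible factor of the scalar polynomial $q_0$ divides all its entries. The operator
$$
p_0(D)-Eq_0(D)=(I-E)p_0(D)
$$
maps test fields into $V_c$, so it is locally finite. Apply it to $e^{i\zeta\cdot x}\xi$ with $q_0(\zeta)=0$. The result is $e^{i\zeta\cdot x}p_0(\zeta)\xi$. Distinct exponentials are linearly independent on a ball, so $p_0(\zeta)=0$ at all but finitely many zeros of $q_0$. Since $d\ge2$, every irreducible factor of $q_0$ would then divide $p_0$. Hence $q_0$ is constant. So $p$ is a bounded polynomial, and is constant.

Now assume (2), take a local multi-scale basis, and let $N_J$ be the closed span of its levels $j\ge J$. Under the Zak transform, the synthesis operator of the levels $j\ge1$ becomes multiplication by an operator-valued Laurent polynomial $\Sigma(z)$, because the supports have bounded diameter. The Riesz bounds hold at almost every $z\in\bT^d$, and by continuity at every $z$. The same is true for the levels $j\ge0$.

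Thus the projection $\Theta:=\Sigma(\Sigma^*\Sigma)^{-1}\Sigma^*$ is real-analytic on $\bT^d$. The vectors $(I-\Theta(z))Z\psi^l(z)$ are real-analytic and everywhere linearly independent. Gram--Schmidt turns them into real-analytic orthonormal vectors $Z\theta^l(z)$, whose Fourier coefficients decay exponentially. The integer translates of the $\theta^l$ form an orthonormal basis of $N_0\ominus N_1$. The $N_J$ have zero intersection and dense union in $\cW_K$, so dilation completes the proof.
\end{proof}

\section{Examples}

\subsection{Testing the rank condition}

Different systems may have the same $L^2$ solutions, so it is useful to state (2) intrinsically. Suppose that $\ran\varphi(t)=\ker A_0(t)$ almost everywhere, for some polynomial matrix $A_0$ with homogeneous rows. Then $\zeta\mapsto\ker A_0(\zeta)$ defines a rational map from the complex projective space $\bP^{d-1}$ to a Grassmannian. Write its Pl\"ucker coordinates as homogeneous polynomials without a common factor.

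\begin{prop}\label{plucker}
The space $\cW_K$ has a local multi-scale basis if and only if these polynomials have no common zero in $\bC^d\setminus\{0\}$.
\end{prop}
\begin{proof}
There is no common zero exactly when the rational map extends to a morphism on $\bP^{d-1}$. A matrix $A$ as in (2) provides such an extension. Conversely, an extension defines an algebraic subbundle of the trivial bundle of rank $n$. By Serre's theorem, a sufficiently high twist of its annihilator is generated by finitely many global sections. These are the homogeneous rows of a matrix as in (2).
\end{proof}

\begin{coro}
If $d\le2$, every homogeneous constraint admits a local multi-scale basis. If $n<d$, a kernel (\ref{kernel}) admits one only when $\ran\varphi(t)$ is almost everywhere constant.
\end{coro}
\begin{proof}
Forms in at most two variables with a common nontrivial zero have a common linear factor. This proves the first assertion.

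The second is the classical fact \cite{Tango} that the morphism is constant when $n<d$. Indeed, the total Chern classes of the subbundle and of its quotient multiply to $1$ in $\bZ[h]/(h^d)$. Their product has degree at most $n<d$, so both equal $1$. The Pl\"ucker coordinates then have degree zero.
\end{proof}

Divergence-free fields show that $n=d$ tasks suffice when $d\ge2$.

\subsection{Hessian kernels and tensor fields}

Let $B$ be a polynomial matrix with entries homogeneous of degree $k$ and with constant rank on $\bC^d\setminus\{0\}$. For $s>k+d/2$ put
$$
\varphi(t)=(1+|t|^2)^{-s}B(t)B(t)^* .
$$
This kernel is of Sobolev type. The ranges of $B(\zeta)$ form a subbundle over $\bP^{d-1}$, so (2) holds as in Proposition \ref{plucker}. The choice $B(\zeta)=\zeta$ gives the Hessian of a Mat\'ern kernel, which belongs to the class studied in \cite[Section 5.2]{XZZ}. The injective symbol $B(\zeta)a=\zeta a^T+a\zeta^T$ gives the strain fields of linear elasticity.

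Next let $A$ be as in (2), let $p(t)$ project onto $\ker A(t)$, and put $\varphi=(1+|t|^2)^{-s}p$ with $s>d/2$. Then $\cH_K$ consists of the solutions of $A(D)f=0$ in $H^s$, and the vector Mat\'ern kernel is a refinement of $K$. For symmetric matrix fields with zero divergence, the transposed symbol is a multiple of the injective map above. So Theorems \ref{main} and \ref{chain} apply to equilibrium stresses in every dimension. For symmetric trace-free fields with zero divergence, the transposed symbol is a multiple of
$$
a\longmapsto\zeta a^T+a\zeta^T-\tfrac2d(\zeta\cdot a)I .
$$
For $d\ge3$ this is injective at each $\zeta\ne0$, since a matrix of rank at most two is not a nonzero multiple of $I$. So the transverse traceless tensors of linearized gravity have compactly supported wavelet bases, with compactly supported duals, of any finite smoothness.

\subsection{A constraint with no local decomposition}

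On $\bR^3$ consider
$$
(D_1^2+D_2^2)f_1+D_3^2f_2=0 .
$$
The symbol has rank one at every real $t\ne0$. Its kernel is spanned by the unit vector $v(t)$ in the direction $(t_3^2,-t_1^2-t_2^2)$, which is smooth and homogeneous of degree zero. Applying $v(D)$ to the Meyer wavelets gives an orthonormal wavelet basis of the solution space consisting of Schwartz fields. However, both Pl\"ucker coordinates vanish at $(1,i,0)$. By Proposition \ref{plucker} there is no local multi-scale basis, for any integer dilation and any number of generators.

\section{Conclusion}

A translation invariant matrix-valued kernel with a spectral density admits a local multi-scale basis exactly when its tasks are related by a homogeneous differential system of constant complex rank. For kernels of Sobolev type, the RKHS is then the limit, in an equivalent norm, of a chain of local refinements that preserve the system exactly. Our construction uses a large dilation factor and many generators, and we have not estimated either. It remains open whether $\lambda=2$ always suffices, and how the bases can be adapted to bounded domains.

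\end{document}
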